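# The Value of Partial Communication for Identical Linear Systems With Global Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed model predictive control (DMPC) schemes for globally constrained systems commonly let information cross the whole network before an input is applied. This article asks how much of the feasible set remains when it does not. We consider $M$ identical controllable linear subsystems with fixed local constraints and a two-sided global constraint that bounds the sum of their states and inputs. Let the budget be fixed, let $M\to\infty$, and suppose that every subsystem fails to hear from at least $M^\alpha$ others. We prove that no deterministic controller keeps a larger fraction of the feasible set safe than a polynomial law of degree at most $2/\alpha$ in the aggregate initial state. If the local constraints leave room for a linear law and $2/\alpha$ is not an odd integer, suitable time-varying directed networks attain this bound. The best fraction is then a staircase in $\alpha$ that can jump only at $2/3,2/5,2/7,\dots$. For $\alpha>2/3$, no protocol asymptotically outperforms a linear controller that sends no messages. For an oscillator, all steps are computed in closed form in the limit of weak instability.**

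***Index Terms*—Distributed model predictive control, fundamental limits, global constraints, polynomial control laws, time-varying directed graphs.**

## I. Introduction

Subsystems that share a resource can offset one another, so a global constraint may be satisfiable even when no subsystem could live within an equal share. DMPC exploits this by iterating on dual variables [1], [2], [3]. Jin, Li, Yan, and Cao [1] do so over time-varying directed graphs and verify their stopping criteria by gossip. In their scheme, every subsystem hears from every other one before the first input is applied. The controller also has a silent mode, since no iteration is needed inside a product of terminal sets [1, Lemma 6]. These two regimes suggest a question about everything between them. *If the plant must move while each subsystem has heard from only part of the network, from which initial states can the constraints still be kept?*

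Existing results address particular algorithms or controller classes. Violation-free optimization [4] keeps the iterates feasible once a feasible allocation is available. The design of constrained affine policies under a given information structure is treated in [5]. The closest control result known to us is [6], which solves an $H^2$ problem for homogeneous agents with a constraint on their average behavior and limited information exchange. To our knowledge, no earlier work determines the safe region achievable by arbitrary nonlinear protocols as a function of how much has been heard.

The question has two difficulties. 1) An upper bound must cover all protocols, with unlimited messages and computation. 2) A matching controller must work for every admissible initial state and respect fixed local constraints, although no subsystem knows the aggregate state.

To resolve the first, we average the closed loop over initial states with a prescribed sum. Missing information makes this average so smooth that it becomes a polynomial of bounded degree. To resolve the second, we construct networks from Hadamard matrices on which such polynomials can be evaluated with vanishing effort per subsystem. For identical subsystems under a fixed two-sided budget, the bounds match as $M\to\infty$, except at the thresholds themselves.

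Affine and polynomial policies are well studied in robust optimization [7], [8], where the degree is a restriction chosen by the designer. Here it is forced by the network. The link between partial views of a sum and polynomial degree has a precedent in multiplicative secret sharing [9], which has no amplitude constraints. In our setting, those constraints determine the thresholds.

Section II formulates the problem. Sections III and IV prove the upper bound and give the construction. Section V derives the thresholds, Section VI solves an example, and Section VII concludes.

*Notation:* $\mathbb Z^M=\{1,\dots,M\}$, $\|\cdot\|_2$ is the Euclidean norm, and $\iota$ is the imaginary unit. Unless stated otherwise, limits are taken as $M\to\infty$, and constants may depend on all data that are fixed in this limit.

## II. Problem Formulation and Preliminaries

### A. System Description

Consider the subsystems
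$$x^i(t+1)=Ax^i(t)+Bu^i(t),\qquad i\in\mathbb Z^M, \tag{1}$$
with $x^i(t)\in\mathbb R^n$, and write $z^i=(x^i,u^i)$. The local and global constraints are
$$z^i(t)\in\mathcal Z,\qquad \Big\|\Psi\sum_{i=1}^M z^i(t)\Big\|_\infty\le b. \tag{2}$$
The initial states belong to $\mathcal X_0=[-\rho,\rho]^n$, where $\rho>0$. Only the budget $b$ and the network may depend on $M$.

*Assumption 1:* $(A,B)$ is controllable, $\mathcal Z$ is compact, $\Psi$ has full column rank, and $1\le b=o(M)$.

The normalization in [1] is $b=1$.

*Remark 1:* A bound on the summed input alone, as in the example of [1], is covered when all eigenvalues of $A$ lie outside the unit circle. A bounded trajectory then satisfies $x(t)=-\sum_{k\ge0}A^{-k-1}Bu(t+k)$, so redundant state rows can be appended to $\Psi$.

A *trajectory* is a sequence $\mathbf z=(z(t))_{t\ge0}$ that obeys the dynamics (1). Put $|z|=\|\Psi z\|_\infty$ and $\|\mathbf z\|=\sup_t|z(t)|$. Let $\mathcal C$ be the set of initial states of trajectories with $\|\mathbf z\|\le1$. It is compact, convex, and symmetric, and it contains the origin in its interior.

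The next assumption requires $\mathcal X_0$ to be small relative to $\mathcal Z$. It is used only to construct controllers.

*Assumption 2:* For some $\kappa>0$, $\mathcal X_0\subset\kappa\mathcal C$ and $\{z:|z|\le2\sqrt n\,\kappa\}\subset\mathcal Z$.

### B. Safe Fraction of a Network

A *network* $G$ is a sequence of directed graphs, one per communication round, with finitely many rounds before each input. Let $H^i(t)$ consist of $i$ and all subsystems from which a chain of messages, using at most one edge per round, reaches $i$ before $u^i(t)$ is chosen.

A *controller* is any rule under which $z^i(t)$ is a Borel function of $(x^j(0))_{j\in H^i(t)}$. This includes every deterministic measurable protocol in which subsystems measure their own states, even if they know $G$ in advance. Define
$$h(t)=\max_i|H^i(t)|,\qquad \sigma(t)^2=\frac{M(M-h(t))}{h(t)}. \tag{3}$$
Thus $\sigma(t)$ is the usual scale of the error made in estimating a total from a sample of size $h(t)$. Note that $\sigma(t)^2\ge M-h(t)$.

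The sum of the subsystems also obeys (1). Hence (2) can hold forever only if $\sum_ix^i(0)\in b\mathcal C$. For $0<\theta\le1$, let
$$\mathcal D(\theta)=\Big\{(x^1,\dots,x^M)\in\mathcal X_0^M:\ \sum_ix^i\in\theta b\,\mathcal C\Big\}.$$

*Definition 1:* A controller is *safe* on $\mathcal D(\theta)$ if (2) holds for all $t$ from every initial state in $\mathcal D(\theta)$. The *safe fraction* $\Theta(G)$ is the supremum of the $\theta$ for which such a controller exists, or zero if there is none.

### C. Polynomial Laws

A *profile* is a nondecreasing sequence $\mathbf d=(d_t)_{t\ge0}$ in $\{1,3,5,\dots\}\cup\{\infty\}$.

*Definition 2:* A $\mathbf d$-*law* on $\theta\mathcal C$ is a Borel map $s\mapsto F(s)=(F_t(s))_{t\ge0}$ such that $F(s)$ is a trajectory starting at $s$, and $F_t$ is a polynomial of degree at most $d_t$ whenever $d_t<\infty$. Let $\theta_{\mathbf d}$ be the supremum of the $\theta$ that admit a $\mathbf d$-law with $\|F(s)\|\le1$ on $\theta\mathcal C$. For a constant profile, we write $\theta_d$.

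These numbers depend only on $(A,B,\Psi)$. The odd part $(F(s)-F(-s))/2$ of a law is a law with the same bound, so even degrees would add nothing.

From any state in $\mathcal C$, one can apply the input of least Euclidean norm that keeps $|z|\le1$ and the next state in $\mathcal C$. This feedback is Borel, so $\theta_\infty=1$. Fix also a gain $K$ with $(A+BK)^n=0$.

*Lemma 1:* If $\theta<\theta_{\mathbf d}$, there is a $\mathbf d$-law $F$ on $\theta\mathcal C$ with $\sup_s\|F(s)\|<1$ that vanishes identically after a finite time.

*Proof:* Rescaling a law on a larger multiple of $\mathcal C$ gives a law on $\theta\mathcal C$ with norm at most some $\lambda<1$. Let $F^k$ follow this law before time $k$ and use $u=Kx$ from then on. Since $\mathbf d$ is nondecreasing, $F^k$ is a $\mathbf d$-law. At time $t$, it agrees with the original law if $k>t$, vanishes if $k\le t-n$, and is bounded by a constant $c$ otherwise. The average of $F^1,\dots,F^N$ therefore has norm at most $\lambda+cn/N$, which is less than one for large $N$. ■

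The following facts are consequences of classical results.

*Lemma 2:* a) $\theta_1\ge1/\sqrt n$. b) There is a linear law $L_0$, vanishing after a finite time, with $\|L_0s\|\le\frac32\sqrt n$ on $\mathcal C$. c) $\theta_d\to1$ as $d\to\infty$.

*Proof:* Fix $\theta<1$. Let $Y$ be the finite-dimensional normed space of trajectories that vanish from time $N$ on, and let $\Gamma:Y\to\mathbb R^n$ return the initial state. By Lemma 1, for large $N$ the image of the unit ball of $Y$ contains $\theta\mathcal C$.

The Kadec–Snobar theorem [10] states that every $n$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt n$. Apply it to the range of $\Gamma^*$ in $Y^*$, and write the projection as $\Gamma^*L^*$. Then $\Gamma L=I$ and $\|L\Gamma\|\le\sqrt n$, so $\|Ls\|\le\sqrt n$ on $\theta\mathcal C$. Letting $\theta\to1$ gives a), and taking $\theta=2/3$ gives b).

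For c), choose a polytope containing $\theta\mathcal C$ in the interior of $\mathcal C$, and triangulate it. For large $N$, Lemma 1 assigns to each vertex a trajectory in $Y$ of norm less than one. Interpolate linearly, and approximate the resulting continuous map uniformly by a polynomial $p$ with values in $Y$. If the approximation is close enough, $p(s)+L_0(s-\Gamma p(s))$ is a polynomial law of norm at most one. ■

## III. Limits of Partial Communication

### A. Upper Bound

*Theorem 1:* Suppose Assumption 1 holds. Let $\mathbf d$ be a profile, and let $G_M$ be networks such that, for each fixed $t$ with $d_t<\infty$,
$$\frac Mb\Big(\frac b{\sigma(t)}\Big)^{d_t+2}\longrightarrow0. \tag{4}$$
Then $\limsup_M\Theta(G_M)\le\theta_{\mathbf d}$.

The proof uses random initial states with a prescribed sum. Let $\xi^1,\dots,\xi^M$ be independent, with density $\varphi$ proportional to $\prod_{l=1}^n\exp(-1/(1-9y_l^2/\rho^2))$ on $(-\rho/3,\rho/3)^n$ and zero elsewhere. For $S\in\mathbb R^n$, define
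$$X^i(S)=\xi^i-\frac1M\sum_j\xi^j+\frac SM. \tag{5}$$
Then $\sum_iX^i(S)=S$, and $X^i(S)\in\mathcal X_0$ whenever $\|S\|_\infty\le\rho M/3$.

*Lemma 3:* Let $f$ be a Borel function of $(x^j)_{j\in H}$ with values in $[-1,1]$, where $1\le|H|\le h<M$. Then $S\mapsto\mathbb Ef(X(S))$ is smooth. For $k\ge1$, its $k$th derivative along any unit vector is bounded in absolute value by
$$c_k\Big(\frac h{M(M-h)}\Big)^{k/2},$$
where $c_k$ depends only on $k$, $n$, and $\rho$.

*Proof:* Let $m=M-|H|$. By (5), the vector $(X^j(S))_{j\in H}$ can be obtained from $(X^j(0))_{j\in H}$ in either of two ways: add $S/m$ to each $\xi^j$ with $j\in H$, or subtract $S/m$ from each $\xi^j$ with $j\notin H$. Let $J$ be the smaller of $H$ and its complement. After a change of variables, $S$ enters $\mathbb Ef(X(S))$ only through a common translation by $\pm S/m$ of the densities indexed by $J$. This proves smoothness. It also bounds the $k$th derivative along a unit vector $e$ by $m^{-k}\mathbb E|\Xi|$, where
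$$\Xi=k!\sum_{\sum_{j\in J}k_j=k}\ \prod_{j\in J}\frac{\psi_{k_j}(\xi^j)}{k_j!},\qquad \psi_r=\frac{\partial_e^r\varphi}{\varphi}.$$

Here $\psi_0=1$. For $r\ge1$, $\psi_r(\xi^j)$ has mean zero. Its variance is bounded uniformly in $e$, because $\psi_r$ grows only polynomially at the boundary of the cube, where $\varphi$ decays exponentially.

Group the terms of $\Xi$ by their support $\{j:k_j>0\}$, as in the Hoeffding decomposition. There are at most $|J|^k$ groups. They are mutually orthogonal, and each has a second moment bounded in terms of $k,n,\rho$. Hence $\mathbb E|\Xi|\le c|J|^{k/2}$. Finally, $|J|\le2|H|m/M$, so
$$\frac{|J|}{m^2}\le\frac{2|H|}{Mm}\le\frac{2h}{M(M-h)}.\qquad ■$$

### B. Proof of Theorem 1

*Proof:* Let $0<\theta<\limsup_M\Theta(G_M)$, and pass to a subsequence with controllers that are safe on $\mathcal D(\theta)$. Since $b=o(M)$, for large $M$ we have $X(bs)\in\mathcal D(\theta)$ for all $s\in\theta\mathcal C$. Start the closed loop at $X(bs)$ and set
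$$F^M_t(s)=\frac1b\,\mathbb E\sum_iz^i(t).$$
By linearity of (1) and convexity of the norm, $F^M(s)$ is a trajectory from $s$ with $\|F^M(s)\|\le1$.

Fix $t$ with $d_t<\infty$. Regard $z^i(t)$ as a function of $(x^j(0))_{j\in H^i(t)}$, and set it to zero wherever it is undefined or lies outside $\mathcal Z$. This makes it uniformly bounded and changes nothing on $\mathcal D(\theta)$. Apply Lemma 3 to each of its components. The derivatives of $F^M_t$ of order $k=d_t+2$ are then
$$O\big((M/b)(b/\sigma(t))^k\big),$$
which tends to zero by (4). Thus $F^M_t$ is within $o(1)$ of its Taylor polynomial of degree $d_t+1$ at the origin, uniformly on $\theta\mathcal C$.

Replace $F^M$ by its odd part. It remains a trajectory from $s$ of norm at most one. Since $d_t+1$ is even, $F^M_t$ is now within $o(1)$ of a polynomial of degree at most $d_t$.

These polynomials are bounded on $\theta\mathcal C$, which has nonempty interior. Along a diagonal subsequence, they therefore converge for every $t$ with $d_t<\infty$. The limits obey the dynamics, start at $s$, and satisfy $|F_t(s)|\le1$.

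If $d_t=\infty$ from some first time $t_0$ on, the state reached at $t_0$ is a limit of points of $\mathcal C$ and so lies in $\mathcal C$. Continue from there with the Borel feedback of Section II-C. In either case we obtain a $\mathbf d$-law of norm at most one on $\theta\mathcal C$, so $\theta\le\theta_{\mathbf d}$. ■

## IV. Controller and Network Design

### A. Attainability Result

*Theorem 2:* Suppose Assumptions 1 and 2 hold. Let $\mathbf d$ be a profile and let $\theta<\theta_{\mathbf d}$. Let $\mu(t)\ge1$ depend on $M$ and be nonincreasing in $t$, with $\mu(0)\le M/(\log M)^3$. Suppose that, for each fixed $t$ with $d_t<\infty$,
$$\frac bM\Big(\frac{\sqrt{\mu(t)}}b\Big)^{d_t}\longrightarrow0. \tag{6}$$
Then, for all large $M$, there are a network with one round per sampling period and a controller such that:

1. $M-h(t)\ge\mu(t)$ whenever $d_t<\infty$;
2. the controller is safe on $\mathcal D(\theta)$ and brings every subsystem to the origin within a number of steps independent of $M$.

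The main step is to evaluate a polynomial of $S=\sum_jx^j$ as a sum of small terms, each of which ignores many states.

### B. Distributed Evaluation of a Polynomial

*Lemma 4:* Fix $\gamma>0$ and a polynomial map $v$ on $\mathbb R^n$ of degree at most $d$, where $d\ge1$. Let $V,I\subset\mathbb Z^M$ be disjoint, with $|V|=\lfloor M/2\rfloor$ and $|I|\ge\gamma M$. Suppose that $1\le b=o(M)$, $1\le\mu\le M/(\log M)^3$, and $(\sqrt\mu/b)^d=o(M/b)$.

Then, for large $M$ and each $i\in I$, there are a set $T_i\subset V$ with $|T_i|\ge\mu$ and a continuous function $v^i$ of $(x^j)_{j\notin T_i}$ such that, uniformly on $\mathcal D(1)$,
$$\max_{i\in I}\|v^i\|_2\to0,\qquad \sum_{i\in I}v^i=b\,v(S/b)+o(b). \tag{7}$$

*Proof:* The sets $T_i$ will not depend on $v$, so we may assume that $v$ is scalar.

*Step 1: Choice of the missing sets.* Let $q$ be a power of two with $2\mu\le q<4\mu$, and let $Q=\lceil\log_2M\rceil$. Then $qQ^2=o(M)$. For large $M$, we can therefore choose disjoint groups $V_1,\dots,V_Q\subset V$ of size $q$. We can also choose disjoint classes $I_1,\dots,I_Q\subset I$ whose sizes are multiples of $q-1$ and satisfy
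$$\frac{\gamma M}{2g(g+1)}\le|I_g|\le\frac{\gamma M}{g(g+1)}.$$
For members of $I$ outside these classes, put $T_i=V$ and $v^i=0$.

The Sylvester–Hadamard matrix of order $q$ has $q-1$ nonconstant rows. They are mutually orthogonal, and each has $q/2$ entries $+1$ and $q/2$ entries $-1$. Index the columns by $V_g$, and distribute these rows evenly over $I_g$. If $i\in I_g$ receives the row $\eta_i$, define
$$T_i=\{j\in V_g:\eta_{ij}=1\},\qquad a_i=\sum_{j\in V_g}\eta_{ij}x^j.$$
Then $|T_i|=q/2\ge\mu$, and
$$S-a_i=\sum_{j\notin V_g}x^j+2\sum_{j\in V_g\setminus T_i}x^j$$
does not involve the states in $T_i$. By orthogonality of the rows, every point of $\mathcal X_0^M$ satisfies
$$\frac1{|I_g|}\sum_{i\in I_g}\|a_i\|_2^2\le\frac q{q-1}\sum_{j\in V_g}\|x^j\|_2^2\le2nq\rho^2. \tag{8}$$

*Step 2: Evaluation of a slow exponential.* Put
$$W=2d\rho\sqrt{2nq}+b\log(M/b).$$
For $\|\omega\|_2\le d/W$, define
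$$\chi_g=\frac1{|I_g|}\sum_{i\in I_g}e^{-\iota\omega^Ta_i}.$$
By (8) and the Cauchy–Schwarz inequality, $|1-\chi_g|\le1/2$. Moreover, $\chi_g$ depends only on the states in $V_g$. For $i\in I_g$, the quantity
$$e_i(\omega)=\frac{e^{\iota\omega^T(S-a_i)}}{|I_g|}\prod_{g'<g}(1-\chi_{g'})$$
is therefore a function of $(x^j)_{j\notin T_i}$. It satisfies
$$|e_i(\omega)|\le\frac{2g(g+1)2^{1-g}}{\gamma M}\le\frac6{\gamma M}. \tag{9}$$
Each class corrects the error left by the earlier ones, and the sum telescopes:
$$\sum_ie_i(\omega)=e^{\iota\omega^TS}\sum_{g=1}^Q\chi_g\prod_{g'<g}(1-\chi_{g'})=e^{\iota\omega^TS}\Big(1-\prod_{g=1}^Q(1-\chi_g)\Big). \tag{10}$$
The right side differs from $e^{\iota\omega^TS}$ by at most $2^{-Q}\le1/M$.

*Step 3: Passage to the polynomial.* With the sine taken componentwise, let
$$p(S)=b\,v\Big(\frac Wb\sin\frac SW\Big).$$
Since $W/b\to\infty$, we have $p(S)=b\,v(S/b)+o(b)$ uniformly on $b\mathcal C$. Expanding the sines gives a finite sum $p(S)=\sum_\omega c_\omega e^{\iota\omega^TS}$ with $\|\omega\|_2\le d/W$ and
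$$\sum_\omega|c_\omega|=O\big(b(W/b)^d\big)=o(M).$$
The last equality uses the hypothesis on $\mu$ and $\log^d(M/b)=o(M/b)$.

Set $v^i=\operatorname{Re}\sum_\omega c_\omega e_i(\omega)$. Then (9) gives $\max_i|v^i|\to0$, and (10) gives $\sum_iv^i=p(S)+o(1)$. Since $b\ge1$, (7) follows. ■

### C. Proof of Theorem 2

*Proof:* Take $F$ from Lemma 1 and $L_0$ from Lemma 2, and let both vanish from time $N\ge1$ on.

For an input sequence $v$, let $\mathcal Rv$ be the trajectory from the origin under $u(t)=Kx(t)+v(t)$. Since $A+BK$ is nilpotent,
$$\|\mathcal Rv\|\le c\sup_t\|v(t)\|_2. \tag{11}$$
Let $v_t(s)$ be the value of $u(t)-Kx(t)$ along the trajectory $F(s)-L_0s$, which starts at the origin. Then
$$F(s)=L_0s+\mathcal R\,(v_t(s))_{t\ge0}. \tag{12}$$
Each $v_t$ is bounded and Borel on $\theta\mathcal C$. It is a polynomial of degree at most $d_t$ when $d_t<\infty$, and it vanishes for $t\ge N$.

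Choose $V$ with $|V|=\lfloor M/2\rfloor$. Split the remaining subsystems into teams $I^0,\dots,I^{N-1}$, each of size at least $M/(3N)$. Write $s=\sum_jx^j(0)/b$. For each $t<N$, define $T_i$ and $v^i(t)$ for $i\in I^t$ as follows.

- If $d_t<\infty$, apply Lemma 4 to $v_t$, $I^t$, and $\mu(t)$.
- If $d_t=\infty$, put $T_i=\emptyset$ and $v^i(t)=b\,v_t(s)/|I^t|$.

In both cases (7) holds on $\mathcal D(\theta)$. Set all other $v^i(t)$ to zero.

*Network.* In the round before time $0$, all subsystems outside $V$ send their initial states to one another. In the round before time $t<N$, each $i\in I^t$ receives the initial states of $V\setminus T_i$. There are no other edges, so no state from $V$ is ever forwarded.

At a time $t$ with $d_t<\infty$, a member of $V$ misses $M-1$ subsystems. A member of a team $I^\ell$ with $\ell>t$ misses all of $V$. A member of $I^\ell$ with $\ell\le t$ misses at least $\mu(\ell)\ge\mu(t)$ subsystems. This proves 1).

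*Controller.* Subsystem $i$ computes its reference trajectory $(\bar x^i,\bar u^i)=L_0x^i(0)$ and applies
$$u^i(t)=\bar u^i(t)+K\big(x^i(t)-\bar x^i(t)\big)+v^i(t).$$
The network supplies every state needed for $v^i(t)$. The resulting trajectory is $\mathbf z^i=L_0x^i(0)+\mathcal Rv^i$.

By (7) and (11), $\|\mathbf z^i\|\le\frac32\sqrt n\,\kappa+o(1)$. Assumption 2 then gives the local constraints for large $M$. By (7), (11), and (12),
$$\Big\|\sum_i\mathbf z^i-bF(s)\Big\|=o(b).$$
Since $\sup_s\|F(s)\|<1$, the global constraint also holds for large $M$. All trajectories vanish from time $N+n$ on, which proves 2). ■

*Remark 2:* The graphs after time $N$ are never used. They can be chosen so that the network satisfies the joint strong connectivity assumption of [1], in which case 1) is required only for $t<N$.

## V. Threshold Analysis

We first identify networks on which communication has no asymptotic value.

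*Corollary 1:* Suppose Assumptions 1 and 2 hold, and $\sigma(t)/(b^{2/3}M^{1/3})\to\infty$ for each fixed $t$. Then
$$\Theta(G_M)\to\theta_1,$$
and every fraction below $\theta_1$ is achieved by a linear controller that sends no messages. The hypothesis on $\sigma$ holds in each of the following cases.

a) The in-degrees and the number of rounds per sampling period are bounded independently of $M$.

b) $b=1$, and $(M-h(t))/M^{2/3}\to\infty$ for each fixed $t$.

*Proof:* Theorem 1 with $d_t\equiv1$ gives the upper bound.

For the lower bound, Lemma 2a) allows us to take $1/(2\sqrt n)\le\theta<\theta_1$. The odd part of the law in Lemma 1 is a linear map $L$. Let each subsystem follow $\mathbf z^i=Lx^i(0)$. Then $\|\mathbf z^i\|\le\kappa/\theta\le2\sqrt n\,\kappa$, and $\|\sum_i\mathbf z^i\|=\|L\sum_ix^i(0)\|\le b$ on $\mathcal D(\theta)$. This controller is therefore safe.

In case a), $h(t)$ is bounded for each $t$, so $\sigma(t)$ has order $M$, while $b=o(M)$. In case b), use $\sigma(t)^2\ge M-h(t)$. ■

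For instance, extend the alternating ring in the example of [1] to an even number $M$ of subsystems, and take $b=1$. With $o(M)$ rounds per sampling period, its safe fraction tends to that of the empty network.

We next determine the best that any network can do with a given amount of missing information.

*Corollary 2:* Suppose Assumptions 1 and 2 hold, with $b=1$. Let $(\alpha_t)$ be a nonincreasing sequence in $[0,1)$ such that no $2/\alpha_t$ is an odd integer. Let $d_t$ be the largest odd integer below $2/\alpha_t$, with $d_t=\infty$ if $\alpha_t=0$. Then
$$\lim_{M\to\infty}\ \sup\big\{\Theta(G):\ M-h(t)\ge M^{\alpha_t}\text{ whenever }\alpha_t>0\big\}=\theta_{\mathbf d}.$$

*Proof:* If $\alpha_t>0$, then $d_t<2/\alpha_t<d_t+2$. The second inequality gives (4) for every sequence of networks in the stated class, so Theorem 1 yields the upper bound. The first gives (6) with $\mu(t)=M^{\alpha_t}$, so Theorem 2 yields the lower bound. ■

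For constant $\alpha>0$, the limit is thus $\theta_1$ on $(2/3,1)$, $\theta_3$ on $(2/5,2/3)$, $\theta_5$ on $(2/7,2/5)$, and so on. By Lemma 2c), it tends to one as $\alpha\to0$.

*Remark 3:* For $b=M^\beta$ with $0\le\beta<1/4$, conditions (4) and (6) again match. They place the threshold for an odd degree $d\ge3$ at $M-h\asymp b^2(M/b)^{2/d}$. We do not determine the behavior at the thresholds, or claim that Theorem 1 is sharp for larger budgets.

## VI. Example

This section shows that every threshold in Corollary 2 is a true jump for some plant. Identify $\mathbb R^2$ with $\mathbb C$, and consider
$$x^i(t+1)=re^{\iota\omega}x^i(t)+u^i(t),\qquad \Big|\sum_iu^i(t)\Big|\le1,$$
with real inputs, $r>1$, and $\omega/\pi$ irrational. Remark 1 applies. We use the following classical extremal property and include its proof.

*Lemma 5:* Let $d$ be odd and $q=(d+3)/2$. Among real trigonometric polynomials of degree at most $d$ that are bounded by one, the largest amplitude of the first harmonic is $\gamma_d=\frac2q\cot\frac\pi{2q}$.

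*Proof:* After a shift, this amplitude is the coefficient of $\sin\psi$. Averaging over $2q$ equally spaced nodes is exact up to degree $2q-1$. The coefficient of a polynomial $p$ therefore equals
$$\frac1q\sum_{l=0}^{2q-1}p\Big(\frac{l\pi}q\Big)\sin\frac{l\pi}q\le\gamma_d.$$

For equality, take the Fejér–Korovkin kernel [11]. It is a nonnegative cosine polynomial of degree $2q-2$ of the form $\mathcal K(\psi)=1+2\cos\frac\pi{2q}\cos\psi+\cdots$. With $\psi_l=(l+\frac12)\pi/q$, put
$$p(\psi)=\frac1{2q}\sum_{l=0}^{2q-1}\operatorname{sgn}(\sin\psi_l)\,\mathcal K(\psi-\psi_l).$$
Exactness of the average gives $|p|\le1$. Since $p(\psi+\pi)=-p(\psi)$, its degree is at most $2q-3=d$. Its coefficient of $\sin\psi$ is $\frac1q\cos\frac\pi{2q}\sum_l|\sin\psi_l|=\gamma_d$. ■

*Proposition 1:* For this oscillator and every odd $d$,
$$\lim_{r\downarrow1}\theta_d=\frac\pi{d+3}\cot\frac\pi{d+3}.$$

*Proof:* The right side equals $\theta^*:=\pi\gamma_d/4$. All limits in this proof are taken as $r\downarrow1$. Rescale the state by $r-1$, which does not change $\theta_d$. A bounded input sequence gives a bounded trajectory from $s$ exactly when
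$$s=\sum_{t\ge0}w_te^{\iota\phi_t}u_t,\qquad w_t=(r-1)r^{-t-1},\quad \phi_t=\pi-(t+1)\omega. \tag{13}$$
The weights sum to one, and $\sum_tw_te^{\iota k\phi_t}\to0$ for every integer $k\ne0$. The weighted angles thus become uniformly distributed. Consequently, the support function $\sum_tw_t|\cos(\phi_t-\psi)|$ of $\mathcal C$ tends uniformly to $2/\pi$. So do the inradius $R_-$ and the circumradius $R_+$ of $\mathcal C$.

Given a law of degree $d$ and norm at most one on $\theta\mathcal C$, put $s=\theta R_-e^{\iota\psi}$ in (13). Multiply by $e^{-\iota\psi}$, take real parts, and average over $\psi$. Lemma 5 gives $\theta R_-\le\gamma_d/2$, so $\limsup\theta_d\le\theta^*$.

Conversely, shift the extremal polynomial of Lemma 5 so that its first harmonic is $\gamma_d\cos\psi$. Extend it to a harmonic polynomial $f$ of degree at most $d$. By the maximum principle, $|f|\le1$ on the unit disk. For $s\in\mathcal C$, take $u_t(s)=f(e^{-\iota\phi_t}s/R_+)$. The sum in (13) then equals $\theta^*s-e(s)$, where $e$ is a polynomial of degree at most $d$ that is $o(1)$ uniformly on $\mathcal C$.

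Add the inputs of $L_0e(s)$, which are $o(1)$ by Lemma 2b). The resulting inputs have degree at most $d$, are bounded by $1+o(1)$, and give a bounded trajectory from $\theta^*s$. Rescaling yields $\liminf\theta_d\ge\theta^*$. ■

Table I lists the resulting staircase. The values increase strictly with $d$, so any prescribed finite set of jumps is present once $r$ is close enough to one.

**TABLE I.** Best safe fraction for the oscillator under Assumption 2, as $M\to\infty$ and then $r\downarrow1$, when every subsystem misses at least $M^\alpha$ others.

| $\alpha$ | Degree | Safe fraction |
|---|---|---|
| $(2/3,\,1)$, or no communication | 1 | $\pi/4\approx0.785$ |
| $(2/5,\,2/3)$ | 3 | $\pi\sqrt3/6\approx0.907$ |
| $(2/7,\,2/5)$ | 5 | $\pi(1+\sqrt2)/8\approx0.948$ |
| $(2/9,\,2/7)$ | 7 | $(\pi/10)\cot(\pi/10)\approx0.967$ |

## VII. Conclusion

For large fleets of identical linear subsystems under a two-sided global constraint, missing information limits the polynomial degree of the aggregate control law. With a fixed budget and enough local room for a linear law, we have determined the best safe fraction away from the thresholds $M^{2/3},M^{2/5},\dots$. As long as every subsystem misses far more than $M^{2/3}$ others, a silent linear controller is asymptotically optimal. Heterogeneous subsystems, disturbances, and the behavior at the thresholds remain open.
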